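\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,booktabs,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\eins}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title[Fast Rates in Structured Prediction]{Fast Rates for Certified Generalization in Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

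\begin{document}

\begin{abstract}
A structured example, such as a segmented image, carries many dependent labels. For $m$ examples of size $d$ with local dependence, the PAC-Bayesian certificate of Boll and Schn\"orr has a generalization gap of order $(md)^{-1/2}$, however small the training error is. We prove certificates whose gap shrinks with the training error. Using the same Wasserstein dependency matrix and stability constants, we reduce the gap at zero training error to order $1/(m\sqrt d)$. If the influence of one site on the losses at other sites decays with exponent $\alpha$, the gap is of order $1/(md)$ for $\alpha>3/2$ and $(md)^{1/2-\alpha}$ for $1<\alpha<3/2$, even for a single example. Lower bounds show that the first certificate is optimal in terms of its parameters, and that these exponents and the threshold $3/2$ are exact. The proofs rest on a sharp variance bound for nonnegative martingales and on a multiscale transport-entropy inequality.
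\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Overview}
In \emph{structured prediction}, the output consists of many labels that depend on each other. Image segmentation is the standard example. Annotating an image is expensive, so the number $m$ of examples is small, while the number $d$ of labeled pixels per example is large. A useful risk certificate should profit from both numbers.

London, Huang and Getoor \cite{London} proved PAC-Bayesian bounds of this kind for stable predictors and weakly dependent data. Boll and Schn\"orr \cite{BS} extended them to general metrics and to data generated by a Knothe--Rosenblatt (KR) rearrangement. Their main theorem bounds the risk of a posterior $\zeta$ by
\begin{equation}\label{eq:BS}
 \mc R(\zeta)\le \mc R_m(\zeta)+2\sigma\sqrt{\frac{K}{2m}}+\xi,
 \qquad \sigma=\frac{\|\rho\|}{d}\|D\wt\delta\|_2 .
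\end{equation}
Here $\mc R_m$ is the empirical risk, $K=\KL[\zeta:\pi]+\log\frac1\delta$, and $\xi$ bounds the probability of an excluded set of bad inputs. The matrix $D$ measures dependence, the vector $\wt\delta$ measures stability, and $\|\rho\|$ is the diameter of the space of one site. For local dependence, $\sigma$ is of order $d^{-1/2}$. Section~\ref{sec:transport} explains how the assumptions of \eqref{eq:BS} have to be read.

Modern predictors often fit their training data almost perfectly. For $md$ independent labels, zero training error certifies a risk of order $K/(md)$, whereas \eqref{eq:BS} gives only the square root of this number. For $m\gg Kd$, it is even weaker than the bound $K/m$ which ignores the structure. We determine how much of the fast rate survives under dependence.

\subsection{Related Work}
The bound \eqref{eq:BS} uses the Wasserstein matrices of Kontorovich and Raginsky \cite{KR}, which are related to the coupling matrices of \cite{CCKR}. The resulting concentration inequalities are sub-Gaussian and do not improve when the risk is small.

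The PAC-Bayes-kl inequality \cite{Seeger} and the empirical Bernstein bound of \cite{TS} do improve in that case. Applied to whole examples, however, they keep a term $K/m$ that does not decay with $d$. Martingale and Efron--Stein versions \cite{Seldin,KS} involve a variance term which remains to be controlled.

Fast rates for dependent observations are known under other assumptions. Chromatic bounds \cite{Ralaivola} need exact independence outside a dependency graph. Alquier, Li and Wintenberger \cite{ALW} use Samson's inequality \cite{Samson} to prove fast oracle inequalities for finite-window predictors when the uniform mixing coefficients satisfy $\sum_k\sqrt{\phi_k}<\infty$. Under Wasserstein-type dependence they obtain slow rates. More recently, Ab\'el\`es, Clerico and Neu \cite{ACN} proved bounds of square-root type for dependence that decays along a graph, and Karagulyan and Alquier \cite{KA} gave empirical bounds for Markov chains. For binary segmentation, Viti and Holler \cite{VH} proved a Bernstein inequality for the mean label in terms of a coupling matrix. Its variance term uses the largest conditional variances over all histories, which need not be small when the mean is small. We know of no earlier certificate that turns small training error into a faster rate from a Wasserstein dependency matrix and stability constants alone.

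Several of our techniques are classical. Deriving concentration from the chain rule for relative entropy is Marton's method \cite{Marton}. Induction along a martingale with a special function goes back to Burkholder \cite{Burkholder}. Passing from tail bounds to a PAC-Bayesian bound follows McAllester \cite{McAllester}. The set of bad inputs is taken from \cite{London,BS}.

\subsection{Contribution, Organization}
We exploit one fact which the concentration argument behind \eqref{eq:BS} leaves unused: losses are nonnegative. A nonnegative martingale with a small mean cannot fluctuate much. This leads to three results.
\begin{itemize}
\item With no further assumption, we replace the gap in \eqref{eq:BS} by one of order
\[
 \min\Big\{\sigma\sqrt{K/m},\ \sqrt{\sigma\mc R_m(\zeta)K/m}+\sigma K/m\Big\}
\]
(Theorem~\ref{thm:main}(a)). For $\delta\le\frac12$, the new bound is never larger than \eqref{eq:BS}.
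\item If stability is recorded separately for the loss at each site, we obtain a second certificate (Theorem~\ref{thm:main}(b)). It reaches the rate of $md$ independent labels when influences decay with exponent $\alpha>3/2$ (Corollary~\ref{cor:decay}). Neither finite receptive fields nor mixing in total variation are required.
\item We prove matching lower bounds at every level of training error up to $\frac12$ (Theorem~\ref{thm:lower}). In particular, the independent rate fails for every $\alpha<3/2$.
\end{itemize}
At zero training error, for $\sigma$ of order $d^{-1/2}$ and $\xi=0$, the certified risks compare as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Certificate & Order of the certified risk\\
\midrule
Structure ignored & $K/m$\\
\cite{London,BS} & $\sqrt{K/(md)}$\\
Theorem~\ref{thm:main}(a) & $\min\{\sqrt{K/(md)},\,K/(m\sqrt d)\}$\\
Corollary~\ref{cor:decay}, $1<\alpha<3/2$ & $(K/(md))^{\alpha-1/2}$\\
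Corollary~\ref{cor:decay}, $\alpha>3/2$ & $K/(md)$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Organization}
Sections~\ref{sec:concentration} and~\ref{sec:transport} fix the assumptions on predictors and data. Section~\ref{sec:pac} contains the certificates and Section~\ref{sec:lower} the lower bounds. Sections~\ref{sec:limitations} and~\ref{sec:conclusion} discuss what remains open and conclude. The longer proofs are in Appendix~\ref{app:proofs}, which uses three elementary lemmata from Appendix~\ref{app:lemmata}.

\paragraph{Basic Notation}
We write $[d]=\{1,\dots,d\}$, $z^{[i]}=(z_1,\dots,z_i)$ and $x_\pm=\max\{\pm x,0\}$. Indices in $[d]$ are called \emph{sites}. The relative entropy of $Q$ with respect to $P$ is $\KL[Q:P]$.

\section{Concentration of Measure and Stability}\label{sec:concentration}

Let $\mc Z=\mc X\times\mc Y$ be a standard Borel space with a measurable metric $\rho$ of finite diameter $\|\rho\|$, and let $\mu$ be a distribution on $\mc Z^d$. Let $\mc H$ be a measurable class of predictors $h\colon\mc X^d\to\mc Y^d$ and let $\ell\colon\mc Y\times\mc Y\to[0,1]$ be a pointwise loss. For $z=(x,y)$, put
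\[
 \ell_j(h,z)=\ell(h(x)_j,y_j),\qquad L(h,z)=\frac1d\sum_{j\in[d]}\ell_j(h,z).
\]
These functions are assumed to be jointly measurable.

As in \cite{BS}, we fix a measurable set $\mc B$ of bad inputs with $\mu(\mc B)\le\xi<1$. It may be empty. The training examples $Z^{(1)},\dots,Z^{(m)}$ are drawn independently from the conditioned law $P=\mu|\mc B^c$. Risk and empirical risk are
\[
 \mc R(h)=\EE_\mu L(h,\cdot),\qquad \mc R_m(h)=\frac1m\sum_{k\in[m]}L(h,Z^{(k)}).
\]
For a distribution $\zeta$ on $\mc H$, their averages over $h\sim\zeta$ are $\mc R(\zeta)$ and $\mc R_m(\zeta)$.

\begin{definition}[\textbf{Lipschitz vector}]
A vector $u\in\R^d_{\ge0}$ is a Lipschitz vector of $f\colon\mc Z^d\to\R$ if
$|f(z)-f(z')|\le\sum_iu_i\,\rho(z_i,z_i')$ for all $z,z'\in\mc B^c$.
\end{definition}

If $\mc B$ is empty, or more generally if $\mc B^c$ is a product set, the smallest Lipschitz vector is the vector of local oscillations used in \cite{KR,BS}. We consider stability in two forms.
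\begin{itemize}
\item[(S)] For every $h\in\mc H$, the summed loss $\sum_j\ell_j(h,\cdot)$ has Lipschitz vector $\wt\delta$.
\item[(S$'$)] For every $h\in\mc H$ and $j\in[d]$, the $j$-th column of a matrix $A\in\R_{\ge0}^{d\times d}$ is a Lipschitz vector of $\ell_j(h,\cdot)$.
\end{itemize}
Condition (S) underlies \eqref{eq:BS}. Condition (S$'$) also records where a perturbation is felt, and it implies (S) with $\wt\delta=A\eins$. Stability and dependence enter our proofs only through the next notion.

\begin{definition}[\textbf{Range vector}]
Let $f\ge0$ be bounded and measurable on $\mc Z^d$, and let $f_i=\EE_P[f\mid Z^{[i]}]$, so that $f_0=\EE_Pf$ and $f_d=f$. We say that $f$ has range vector $c\in\R^d_{\ge0}$ if, for every $i\in[d]$ and $P$-almost every $z^{[i-1]}$, the conditional law of $f_i$ given $z^{[i-1]}$ is carried by an interval $[a,a+c_i]$. The endpoint $a\ge0$ may depend on $z^{[i-1]}$.
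\end{definition}

For such $f$, the Azuma--Hoeffding inequality \cite[Theorem~4.1]{KR} states that
\begin{equation}\label{eq:azuma}
 \log\EE_Pe^{-\lambda f}\le-\lambda\EE_Pf+\frac{\lambda^2}{8}\|c\|_2^2,\qquad\lambda\in\R .
\end{equation}
We also use the Donsker--Varadhan inequality: for any two probability measures $P,Q$ and any measurable $\varphi$ that is bounded below,
\begin{equation}\label{eq:DV}
 \EE_Q\varphi\le\KL[Q:P]+\log\EE_Pe^{\varphi}.
\end{equation}

\section{Triangular Transport and Influence}\label{sec:transport}

Write $P(\cdot\mid z^{[i]})$ for the conditional law of the whole vector $Z\sim P$ given a prefix. We fix versions of these laws on full-measure sets of \emph{admissible} prefixes, such that each is carried by the points of $\mc B^c$ with the given prefix. Our assumption on the data is the following.
\begin{itemize}
\item[(T)] There are constants $L_{ij}\ge0$ such that, whenever admissible prefixes $v^{[i]}$ and $z^{[i]}$ differ only in their last entry, the laws $P(\cdot\mid v^{[i]})$ and $P(\cdot\mid z^{[i]})$ have a coupling $(V,Z)$ with
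\[
 \EE\,\rho(V_j,Z_j)\le L_{ij}\,\rho(v_i,z_i)\qquad\text{for all }j>i .
\]
\end{itemize}
Let $D$ be the upper triangular matrix with $D_{ii}=1$ and $D_{ij}=L_{ij}$ for $i<j$.

In the model of \cite{BS}, $P=\wt T_\sharp\nu^d$ for a KR rearrangement $\wt T$, that is, a triangular map whose $i$-th component increases in its $i$-th argument. Then $P(\cdot\mid z^{[i]})$ is the law of $\wt T(\wh z^{[i]},\omega)$, where $\omega\sim\nu^{d-i}$ and $\wh z^{[i]}$ is the preimage of the prefix. Using the same $\omega$ for two prefixes gives a coupling, and the transport stability condition of \cite{BS} is the inequality in (T) for this coupling.

\begin{proposition}[\textbf{Range vectors from transport}]\label{prop:range}
Assume \textup{(T)}. A bounded measurable $f\ge0$ with Lipschitz vector $u$ has range vector $\|\rho\|Du$.
\end{proposition}
\begin{proof}
This is the coupling argument of \cite{CCKR,KR,BS}. For prefixes and a coupling as in (T),
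\[
 |f_i(v^{[i]})-f_i(z^{[i]})|\le\EE|f(V)-f(Z)|
 \le\Big(u_i+\sum_{j>i}L_{ij}u_j\Big)\rho(v_i,z_i)\le\|\rho\|(Du)_i .
\]
Since $f_i\ge0$, the claim follows.
\end{proof}

Under (S), the loss $L(h,\cdot)$ therefore has a range vector of Euclidean norm $\sigma$, with $\sigma$ as in \eqref{eq:BS}. Under (S$'$), the site loss $\ell_j(h,\cdot)$ has as range vector the $j$-th column of the \emph{influence matrix}
\begin{equation}\label{eq:M}
 M=\|\rho\|\,DA .
\end{equation}

Conditions (S) and (T) depart from the printed assumptions of \cite{BS} in two respects. Without the corresponding repairs, \eqref{eq:BS} itself is false for $\delta<\frac12$.

First, $\wt\delta$ must refer to the summed loss, which agrees with the discussion of rates in \cite{BS}. Suppose it referred to the averaged loss, and take $m=1$ and one predictor whose loss is the mean of $d$ independent uniform variables. Then \eqref{eq:BS} would give a gap of order $d^{-3/2}$, contradicting the central limit theorem.

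Second, we compare all pairs of good points in (S), and correspondingly all admissible prefixes in (T). It is not enough to compare good points that differ in one coordinate. To see this, let $d\ge2$, let $\mu$ be uniform on $\mc B^c=[0,\frac13]^d\cup[\frac23,1]^d$, and let the loss be $0$ on one cube and $1$ on the other. All one-coordinate oscillations on $\mc B^c$ vanish, yet for $m=1$ the gap equals $\frac12$ with probability $\frac12$. This issue does not arise when $\mc B^c$ is a product set.

\section{PAC-Bayesian Risk Certificate with Fast Rates}\label{sec:pac}

The certificate is built in three steps:
\begin{enumerate}[(1)]
\item a lower-tail bound of Poisson type for one nonnegative function (Theorem~\ref{thm:mgf});
\item a transport-entropy inequality that treats large and small influences separately (Theorem~\ref{thm:multiscale});
\item a conversion of such inequalities into PAC-Bayesian bounds (Lemma~\ref{lem:pac}).
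\end{enumerate}
All statements of this section are proved in Appendix~\ref{app:proofs}. For $s,x\ge0$, define
\begin{equation}\label{eq:g}
 g_s(x)=\max_{0\le t\le x}t(s-t)=
 \begin{cases}x(s-x)&\text{if }x\le s/2,\\ s^2/4&\text{if }x\ge s/2.\end{cases}
\end{equation}
This function is nondecreasing in $s$. As a function of $x$, it is nondecreasing, concave and $s$-Lipschitz, and it vanishes at $0$.

\begin{theorem}[\textbf{Variance and MGF bound for nonnegative functions}]\label{thm:mgf}
Let $f\ge0$ have range vector $c$, let $\sigma=\|c\|_2>0$ and put $x=\EE_Pf$. Then $\Var_Pf\le g_\sigma(x)\le\sigma x$, and
\begin{equation}\label{eq:mgf}
 \log\EE_Pe^{-\lambda f}\le-\frac{x}{\sigma}\big(1-e^{-\lambda\sigma}\big),\qquad\lambda\ge0 .
\end{equation}
Moreover, if $t=\KL[Q:P]<\infty$ and $r=\EE_Qf$, then
\begin{equation}\label{eq:single}
 x\le r+\min\big\{\sigma\sqrt{t/2},\ \sqrt{2\sigma rt}+\sigma t\big\}.
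\end{equation}
\end{theorem}

Inequality \eqref{eq:mgf} is the familiar bound for a random variable with values in $[0,\sigma]$. Here it holds although the values of $f$ may spread over an interval of length $\|c\|_1$, which can be as large as $\sigma\sqrt d$. The constants are sharp. If $d=1$ and $f/\sigma$ is Bernoulli with mean $p\le\frac12$, then $\Var_Pf=g_\sigma(x)$, and the ratio of the two sides of \eqref{eq:mgf} tends to $1$ as $p\to0$.

To gain a further factor $\sqrt d$, we consider the loss at each site and charge it only for the entropy spent at the sites that influence it. Let $\KL[Q:P]<\infty$, and let $P_i$ and $Q_i$ be the conditional laws of $Z_i$ given $Z^{[i-1]}$. Put
\[
 k_i=\KL[Q_i:P_i],\qquad\kappa_i=\EE_Qk_i,\qquad\kappa(G)=\sum_{i\in G}\kappa_i\quad(G\subseteq[d]).
\]
By the chain rule, $\kappa([d])=\KL[Q:P]$.

\begin{theorem}[\textbf{Multiscale transport-entropy inequality}]\label{thm:multiscale}
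Let $f\ge0$ have range vector $c$. Let $G_0,\dots,G_S$ be a partition of $[d]$, with empty parts allowed, and put $\sigma_s=(\sum_{i\in G_s}c_i^2)^{1/2}$. Then, for every $Q$ with $\KL[Q:P]<\infty$,
\begin{equation}\label{eq:multiscale}
 \sqrt{\EE_Pf}\le\Big(\EE_Qf+\sum_{i\in G_0}c_i\sqrt{\kappa_i/2}\Big)^{1/2}
 +2\sum_{s=1}^S\sqrt{\sigma_s\,\kappa(G_s)} .
\end{equation}
\end{theorem}

The parts may be interleaved arbitrarily. This matters for images, where the pixels at a given distance from a site are not consecutive in the order of the transport.

\begin{lemma}[\textbf{From transport-entropy to PAC-Bayes}]\label{lem:pac}
Fix $\delta,\theta\in(0,1)$ and a prior $\pi$ on $\mc H$, and put
\begin{equation}\label{eq:eps}
 \eps(\zeta)=\frac{1}{\theta m}\Big(\KL[\zeta:\pi]+\log\frac{1}{(1-\theta)\delta}\Big).
\end{equation}
Let $F\colon[0,\infty)^2\to[0,\infty)$ be continuous, concave and nondecreasing in each argument. Suppose that
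$\EE_PL(h,\cdot)\le F(\EE_QL(h,\cdot),\KL[Q:P])$
for all $h\in\mc H$ and all $Q$ with $\KL[Q:P]<\infty$. Then, with probability at least $1-\delta$, every $\zeta$ with $\KL[\zeta:\pi]<\infty$ satisfies
$\mc R(\zeta)\le F(\mc R_m(\zeta),\eps(\zeta))+\xi$.
\end{lemma}

It remains to choose a partition for each column of the influence matrix.

\begin{definition}[\textbf{Layering}]
A layering of $M$ is a partition $I_0,\dots,I_S$ of $[d]\times[d]$, with empty parts allowed. For $s\ge1$, put
\[
 \sigma_{sj}=\Big(\sum_{i:\,(i,j)\in I_s}M_{ij}^2\Big)^{1/2},\qquad
 \gamma_s=\max_{i\in[d]}\sum_{j:\,(i,j)\in I_s}\sigma_{sj}.
\]
The parameters of the layering are
\[
 \tau=\frac1d\bigg(\sum_{i\in[d]}\Big(\sum_{j:\,(i,j)\in I_0}M_{ij}\Big)^2\bigg)^{1/2},
 \qquad\gamma=\Big(\sum_{s=1}^S\sqrt{\gamma_s}\Big)^2 .
\]
\end{definition}

We can now state our main result.

\begin{theorem}[\textbf{Fast-rate risk certificate for structured prediction}]\label{thm:main}
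Assume \textup{(T)} and \textup{(S)}, and let $\sigma=\frac{\|\rho\|}{d}\|D\wt\delta\|_2$. Fix $\delta,\theta\in(0,1)$ and a prior $\pi$. With probability at least $1-\delta$ over a sample from $(\mu|\mc B^c)^m$, the following holds for all posteriors $\zeta$ with $\KL[\zeta:\pi]<\infty$, where $r=\mc R_m(\zeta)$ and $\eps=\eps(\zeta)$ is given by \eqref{eq:eps}.
\begin{enumerate}[\upshape(a)]
\item The risk satisfies
\begin{equation}\label{eq:mainA}
 \mc R(\zeta)\le r+\min\big\{\sigma\sqrt{\eps/2},\ \sqrt{2\sigma r\eps}+\sigma\eps\big\}+\xi .
\end{equation}
\item If \textup{(S$'$)} holds as well, then for all layerings of $M$ simultaneously,
\begin{equation}\label{eq:mainB}
 \mc R(\zeta)\le\bigg(\sqrt{r+\tau\sqrt{\eps/2}}+2\sqrt{\frac{\gamma\eps}{d}}\bigg)^2+\xi .
\end{equation}
\end{enumerate}
\end{theorem}

To compare with \eqref{eq:BS}, take $\theta=\frac12$ and $\delta\le\frac12$. Then $\eps=2(K+\log2)/m\le4K/m$, so the first entry of the minimum in \eqref{eq:mainA} already implies \eqref{eq:BS}. The ratio of the second entry to $2\sigma\sqrt{K/(2m)}$ is at most $2\sqrt{r/\sigma}+\sqrt{8K/m}$. For example, if $r=0$, $\sigma=d^{-1/2}$ and $m=Kd$, then both \eqref{eq:BS} and the unstructured bound give a gap of order $d^{-1}$, while \eqref{eq:mainA} gives $4d^{-3/2}$.

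In \eqref{eq:mainB}, the layering may be chosen after seeing the data. Placing all entries in $I_0$ recovers the slow bound with $\wt\delta=A\eins$. At the other extreme, suppose each row and column of $M$ has at most $k$ nonzero entries, all at most $\Lambda$. Placing these in one layer gives $\tau=0$ and $\gamma\le\Lambda k^{3/2}$. This power $3/2$ is the origin of the threshold below.

\begin{definition}[\textbf{Decay of influence}]
The matrix $M$ has decay $(\Lambda,\alpha)$ if, in each row and each column, the $k$-th largest entry is at most $\Lambda k^{-\alpha}$ for every $k\in[d]$.
\end{definition}

\begin{corollary}[\textbf{Rates under decaying influence}]\label{cor:decay}
In Theorem~\ref{thm:main}\textup{(b)}, let $M$ have decay $(\Lambda,\alpha)$ with $\Lambda>0$ and $\alpha>1$, and put $\eta=\eps/d$. On the same event, with $C_\alpha$ depending only on $\alpha$,
\[
 \mc R(\zeta)-r-\xi\le C_\alpha\cdot
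 \begin{cases}
  \sqrt{\Lambda r\eta}+\Lambda\eta&\text{if }\alpha>\frac32,\\[3pt]
  \sqrt{\Lambda r\eta}\,\log(2+\frac1\eta)+\Lambda\eta\log^2(2+\frac1\eta)&\text{if }\alpha=\frac32,\\[3pt]
  \Lambda\,(r/\Lambda)^{\frac{2\alpha-2}{2\alpha-1}}\sqrt\eta+\Lambda\eta^{\alpha-\frac12}&\text{if }\alpha<\frac32.
 \end{cases}
\]
\end{corollary}

Decay can be checked on $D$ and $A$ separately. Let the sites lie in $\mathbb Z^q$ and put $e_{ij}=(2\|i-j\|_\infty+1)^{-q\alpha}$. Counting the points in a ball shows that $(e_{ij})$ has decay $(1,\alpha)$. Every site $k$ is at distance at least $\frac12\|i-j\|_\infty$ from $i$ or from $j$, so
\[
 \sum_ke_{ik}e_{kj}\le2^{q\alpha+1}\Big(\sum_{n\ge1}n^{-\alpha}\Big)e_{ij}.
\]
Thus if $D$ and $A$ are bounded entrywise by multiples of $(e_{ij})$, so is $M$. For images, $q=2$. If dependence and sensitivity both decay like a power of the pixel distance with exponent larger than three, then $m$ images certify risk at the rate of $md$ independent pixels.

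\section{Bounding the Gap from Below}\label{sec:lower}

We now show that the rates of Section~\ref{sec:pac} cannot be improved. Fix $m$, $d$, $K$ and $r$. We say that a class of learning problems \emph{attains the gap} $\Delta$ if it contains a problem with $\mc B=\emptyset$ and a prior $\pi$ such that, with probability at least $\frac12$, some posterior $\zeta$ satisfies
\[
 \KL[\zeta:\pi]\le K,\qquad\mc R_m(\zeta)\le r,\qquad\mc R(\zeta)\ge r+\Delta .
\]
Consider a certificate that is valid throughout the class for some $\delta<\frac12$ and is a nondecreasing function of empirical risk and relative entropy. Its value at $(r,K)$ must then be at least $r+\Delta$.

\begin{theorem}[\textbf{Optimality of the rates}]\label{thm:lower}
There is a universal constant $c>0$ such that the following holds for all $m,d\ge1$, $K\ge6$ and $r\in[0,\frac12]$. Put $\eps=K/m$ and $\eta=K/(md)$, and suppose $\eta\le1$.
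\begin{enumerate}[\upshape(a)]
\item Let $0<\sigma\le\min\{1,\eps^{-1/2}\}$. The problems with $\frac{\|\rho\|}{d}\|D\wt\delta\|_2\le\sigma$ attain the gap
\[
 c\,\min\big\{\sigma\sqrt\eps,\ \sqrt{\sigma r\eps}+\sigma\eps\big\}.
\]
\item For $\alpha\ge\frac32$, the problems whose influence matrix has decay $(1,\alpha)$ attain the gap $c(\sqrt{r\eta}+\eta)$.
\item For $1<\alpha<\frac32$ and $K\ge m$, the problems whose influence matrix has decay $(1,\alpha)$ attain the gap
\[
 c\,\big(r^{\frac{2\alpha-2}{2\alpha-1}}\sqrt\eta+\eta^{\alpha-\frac12}\big).
\]
\end{enumerate}
All examples can be chosen with the identity as KR rearrangement, so that $D=I$. In \textup{(c)}, one may instead take dependent data and constant predictors with $A=I$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. For fixed $\delta$ and $\theta$, these gaps match \eqref{eq:mainA}, and they match Corollary~\ref{cor:decay} for $\alpha\ne\frac32$, up to constant factors. The condition $K\ge m$ always holds for a single example.

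The mechanism behind (c) is simple. A block of $w$ sites with mutual influence $w^{-\alpha}$ can produce a common loss of size $w^{1/2-\alpha}$ that vanishes with probability at least $\frac12$. A posterior with entropy budget $K$ can make this loss vanish on $K$ blocks. For $w\approx md/K$, these blocks cover the whole sample.

\section{Limitations}\label{sec:limitations}

At the critical exponent $\alpha=\frac32$, our upper and lower bounds differ by at most a squared logarithm, and we do not determine the exact rate. For $\alpha<\frac32$ and $K<m$, we do not claim that Corollary~\ref{cor:decay} is optimal, and \eqref{eq:mainA} can be smaller there. The lower bounds concern classes of problems. They do not show that \eqref{eq:mainB} is optimal for each individual matrix $M$.

Like \eqref{eq:BS}, our certificates require a valid matrix $D$ and a bound $\xi$. We do not address how to obtain them from data. The fast rates are visible only if $\xi$ is at most of the order of the remaining terms.

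\section{Conclusion}\label{sec:conclusion}

A Wasserstein dependency matrix controls more than sub-Gaussian fluctuations. Together with nonnegativity of the loss, it bounds variance by risk, which yields a stronger certificate from the same constants. When influences decay with exponent larger than $3/2$, each labeled site is worth a constant fraction of an independent example, even at zero training error. Below $3/2$ this fails, and the exponents of Corollary~\ref{cor:decay} are the best possible.

\appendix

\section{Full Proofs}\label{app:proofs}

\subsection*{Proof of Theorem~\ref{thm:mgf}}
Put $s_i^2=\sum_{k>i}c_k^2$, so that $s_0=\sigma$ and $s_d=0$. Lemma~\ref{lem:step}, applied conditionally, gives
\[
 \Var_P(f_i\mid Z^{[i-1]})+\EE_P[g_{s_i}(f_i)\mid Z^{[i-1]}]\le g_{s_{i-1}}(f_{i-1}).
\]
Take expectations and sum over $i$. Martingale increments are orthogonal and $g_0=0$, so $\Var_Pf\le g_\sigma(x)$.

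For \eqref{eq:mgf} we may rescale to $\sigma=1$ and assume $x>0$. Suppose first that $x\le\frac12$. The variance bound then reads $\EE_Pf^2\le x$. The function $\varphi(y)=\int_0^\lambda e^{-uy}\,du$ is convex and nonincreasing, and $y\varphi(y)=1-e^{-\lambda y}$. Jensen's inequality for the probability measure $(f/x)\,dP$ yields
\[
 1-\EE_Pe^{-\lambda f}=\EE_P[f\varphi(f)]\ge x\,\varphi\big(\EE_Pf^2/x\big)\ge x\,\varphi(1)=x(1-e^{-\lambda}).
\]
Now use $\log y\le y-1$. If $x>\frac12$, let $u=\min\{\lambda,2\}$. By $f\ge0$ and \eqref{eq:azuma},
\[
 \log\EE_Pe^{-\lambda f}\le\log\EE_Pe^{-uf}\le-ux+\frac{u^2}{8}\le-x\big(1-(1-u/2)^2\big).
\]
We have $(1-u/2)^2\le e^{-\lambda}$. For $\lambda\le2$ this follows from $0\le1-\lambda/2\le e^{-\lambda/2}$, and otherwise the left side is zero. This proves \eqref{eq:mgf}.

Return to general $\sigma$. Combining \eqref{eq:DV} with \eqref{eq:azuma} gives $x-r\le t/\lambda+\lambda\sigma^2/8$ for all $\lambda>0$, hence $x-r\le\sigma\sqrt{t/2}$. Combining \eqref{eq:DV} with \eqref{eq:mgf} gives
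\[
 x(1-e^{-\lambda\sigma})\le\lambda\sigma r+\sigma t .
\]
If $r=0$, let $\lambda\to\infty$. If $x\le r$, there is nothing to prove. Otherwise choose $\lambda\sigma=\log(x/r)$ and put $y=(x-r)/r$. The inequality becomes $y-\log(1+y)\le\sigma t/r$, and Lemma~\ref{lem:log} gives $x-r\le\sqrt{2\sigma rt}+\sigma t$. \qed

\subsection*{Proof of Theorem~\ref{thm:multiscale}}
We study the $P$-martingale $(f_i)$ under $Q$. Since $\KL[Q:P]<\infty$, we have $Q\ll P$, and $Q_i\ll P_i$ holds $Q$-almost surely. Hence the conditional law of $f_i$ under $Q$ is carried by the same interval of length $c_i$ as under $P$. Define
\[
 \bar f_i=\EE_Q[f_i\mid Z^{[i-1]}],\qquad v_i=\Var_Q(f_i\mid Z^{[i-1]}),\qquad
 b^\pm=\sum_{i\in[d]}\EE_Q(\bar f_i-f_{i-1})_\pm .
\]
Put $x=\EE_Pf$ and $r=\EE_Qf$. Telescoping gives $r-x=b^+-b^-$, so we may define
\begin{equation}\label{eq:B}
 B=x+b^+=r+b^- .
\end{equation}
Since $x\le B$, it suffices to bound $B$.

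\emph{Step 1: variance accumulated on a set of sites.} We claim that for every $s\ge1$,
\begin{equation}\label{eq:occupation}
 \sum_{i\in G_s}\EE_Qv_i\le\sigma_sB .
\end{equation}
Let $u_i^2=\sum_{k\in G_s,\,k>i}c_k^2$, so that $u_0=\sigma_s$ and $u_d=0$. For every $i\in[d]$,
\begin{align*}
 \eins\{i\in G_s\}\,v_i+\EE_Q[g_{u_i}(f_i)\mid Z^{[i-1]}]
 &\le g_{u_{i-1}}(\bar f_i)\\
 &\le g_{u_{i-1}}(f_{i-1})+\sigma_s(\bar f_i-f_{i-1})_+ .
\end{align*}
The first inequality is Lemma~\ref{lem:step} if $i\in G_s$. If $i\notin G_s$, then $u_i=u_{i-1}$ and it is Jensen's inequality. The second holds because $g_{u_{i-1}}$ is nondecreasing and $\sigma_s$-Lipschitz. Taking expectations and summing over $i$ bounds the left side of \eqref{eq:occupation} by $g_{\sigma_s}(x)+\sigma_sb^+\le\sigma_sB$.

\emph{Step 2: downward drift.} Given $Z^{[i-1]}$, the means of $f_i$ under $P_i$ and $Q_i$ are $f_{i-1}$ and $\bar f_i$. Lemma~\ref{lem:drift} therefore gives
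\[
 (\bar f_i-f_{i-1})_-\le\min\big\{c_i\sqrt{k_i/2},\ \sqrt{2v_ik_i}+c_ik_i\big\}.
\]
On $G_0$ we use the first entry and Jensen's inequality. The contribution to $b^-$ is at most $a=\sum_{i\in G_0}c_i\sqrt{\kappa_i/2}$. On $G_s$ with $s\ge1$ we use the second entry. By the Cauchy--Schwarz inequality, \eqref{eq:occupation} and $c_i\le\sigma_s$, the contribution is at most
$\sqrt{2B\sigma_s\kappa(G_s)}+\sigma_s\kappa(G_s)$.

\emph{Step 3: solving for $B$.} Put $H=\sum_{s\ge1}\sqrt{\sigma_s\kappa(G_s)}$. By \eqref{eq:B} and Step~2,
\[
 B\le r+a+\sqrt{2B}\,H+H^2 .
\]
Equivalently, $(\sqrt B-H/\sqrt2)^2\le r+a+\frac32H^2$. Therefore
\[
 \sqrt B\le\sqrt{r+a}+\big(\sqrt{1/2}+\sqrt{3/2}\big)H\le\sqrt{r+a}+2H ,
\]
which proves \eqref{eq:multiscale}. \qed

\subsection*{Proof of Lemma~\ref{lem:pac}}
Write $\mc R_P(h)=\EE_PL(h,\cdot)$. Since $0\le L\le1$, we have $\mc R(h)\le\mc R_P(h)+\xi$. Define
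\[
 \psi(h)=\inf\{t\ge0:\ \mc R_P(h)\le F(\mc R_m(h),t)\}\in[0,\infty].
\]
By continuity and monotonicity of $F$, for $t\ge0$ we have $\psi(h)>t$ if and only if $F(\mc R_m(h),t)<\mc R_P(h)$. In particular, $\psi$ is jointly measurable in $h$ and the sample.

Fix $h$ and $t$, and suppose that the event $E=\{\psi(h)>t\}$ has probability $p>0$. Let $Q$ be the average of the $m$ marginals of $P^m|E$. Relative entropy is convex, and it is superadditive with respect to a product measure. Hence
\[
 \KL[Q:P]\le\frac1m\KL\big[P^m|E:P^m\big]=\frac1m\log\frac1p .
\]
On $E$, the variable $\mc R_m(h)$ lies in the interval $\{u\ge0:F(u,t)<\mc R_P(h)\}$. So does its conditional mean $\bar u=\EE[\mc R_m(h)\mid E]=\EE_QL(h,\cdot)$. The assumption now gives
\[
 F(\bar u,t)<\mc R_P(h)\le F\big(\bar u,\tfrac1m\log\tfrac1p\big),
\]
and therefore $p\le e^{-mt}$. Integrating this tail bound yields $\EE e^{\theta m\psi(h)}\le1/(1-\theta)$.

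By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
\[
 \EE_{h\sim\pi}e^{\theta m\psi(h)}\le\frac1{(1-\theta)\delta}.
\]
On this event, \eqref{eq:DV} gives $\EE_{h\sim\zeta}\psi(h)\le\eps(\zeta)$ for all $\zeta$. If $\eps(\zeta)$ is finite, then $\psi$ is finite $\zeta$-almost surely, and Jensen's inequality gives
\[
 \EE_{h\sim\zeta}\mc R_P(h)\le\EE_{h\sim\zeta}F(\mc R_m(h),\psi(h))\le F(\mc R_m(\zeta),\eps(\zeta)).
\]
Adding $\xi$ completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}
By Proposition~\ref{prop:range}, each $L(h,\cdot)$ has a range vector of norm $\sigma$. By \eqref{eq:single}, the inequality required in Lemma~\ref{lem:pac} holds for
\[
 F_1(r,t)=r+\sigma\sqrt{t/2}\qquad\text{and}\qquad F_2(r,t)=r+\sqrt{2\sigma rt}+\sigma t .
\]
This includes the case $\sigma=0$, in which the loss is $P$-almost surely constant.

Now assume (S$'$). Fix a layering, a predictor $h$ and a law $Q$ with $t=\KL[Q:P]<\infty$. Apply Theorem~\ref{thm:multiscale} to $\ell_j=\ell_j(h,\cdot)$, with $c_i=M_{ij}$ and the parts $G_{sj}=\{i:(i,j)\in I_s\}$. With $a_j=\sum_{i\in G_{0j}}M_{ij}\sqrt{\kappa_i/2}$, we get
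\[
 \sqrt{\EE_P\ell_j}\le\sqrt{\EE_Q\ell_j+a_j}+2\sum_{s\ge1}\sqrt{\sigma_{sj}\,\kappa(G_{sj})}.
\]
The numbers $\kappa_i$ do not depend on $j$ and sum to $t$. The Cauchy--Schwarz inequality thus gives $\frac1d\sum_ja_j\le\tau\sqrt{t/2}$. Exchanging the order of summation gives
\[
 \frac1d\sum_j\sigma_{sj}\,\kappa(G_{sj})=\frac1d\sum_i\kappa_i\sum_{j:\,(i,j)\in I_s}\sigma_{sj}\le\frac{\gamma_st}{d}.
\]
By the triangle inequality for the norm $u\mapsto(\frac1d\sum_ju_j^2)^{1/2}$, the inequality required in Lemma~\ref{lem:pac} holds for
\[
 F_{\tau,\gamma}(r,t)=\Big(\sqrt{r+\tau\sqrt{t/2}}+2\sqrt{\gamma t/d}\Big)^2 .
\]

All these functions are continuous and nondecreasing in each argument. They are concave because $(u,v)\mapsto\sqrt{uv}$ and $(u,v)\mapsto(\sqrt u+\sqrt v)^2$ are concave and nondecreasing on $[0,\infty)^2$. Only finitely many pairs $(\tau,\gamma)$ occur, so the minimum of all these functions has the same properties. Applying Lemma~\ref{lem:pac} to this minimum proves (a) and (b) on one event. \qed

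\subsection*{Proof of Corollary~\ref{cor:decay}}
Inequality \eqref{eq:mainB} is preserved when $M$, $r$ and $\mc R(\zeta)-\xi$ are divided by $\Lambda$, so we may assume $\Lambda=1$. We write $\lesssim$ for inequalities up to factors depending only on $\alpha$.

Fix an integer $S\ge0$ and put $w=2^S$. For $s\in[S]$, let
\[
 I_s=\{(i,j):\ 2^{-\alpha s}<M_{ij}\le2^{-\alpha(s-1)}\},
\]
and let $I_0$ contain the remaining pairs. Each row and column has at most $2^s$ entries in $I_s$, so
\[
 \gamma_s\le2^s\cdot2^{s/2}\cdot2^{-\alpha(s-1)}=2^\alpha\,2^{s(3/2-\alpha)}.
\]
In each row, the entries in $I_0$ sum to at most
$\sum_{k\ge1}\min\{w^{-\alpha},k^{-\alpha}\}\le\frac{\alpha}{\alpha-1}w^{1-\alpha}$.
Hence $\tau\lesssim w^{1-\alpha}/\sqrt d$. Using $(\sqrt{r+a}+b)^2\le r+2a+2b\sqrt r+2b^2$ in \eqref{eq:mainB}, we obtain
\begin{equation}\label{eq:tradeoff}
 \mc R(\zeta)-r-\xi\lesssim w^{1-\alpha}\sqrt\eta+J_S\sqrt{r\eta}+J_S^2\,\eta,
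 \qquad J_S=\sum_{s=1}^S2^{s(3/4-\alpha/2)}.
\end{equation}

If $\alpha>\frac32$, then $J_S\lesssim1$, and we let $S\to\infty$. If $\alpha=\frac32$, then $J_S=S$. We take $S=\lceil\log_2(2+1/\eta)\rceil$, which makes the first term at most $\eta$.

Finally, let $\alpha<\frac32$. Put $\beta=\alpha-\frac12\in(\frac12,1)$ and $t=\max\{r^{1/\beta},\eta\}$. We claim that, for a suitable $S$, each term in \eqref{eq:tradeoff} is $\lesssim t^{\beta-1/2}\sqrt\eta$. For $t>1$ this holds with $S=0$. For $t\le1$, choose $w\in[1/t,2/t)$. Then $w^{1-\alpha}\le t^{\beta-1/2}$ and $J_S\lesssim t^{(\beta-1)/2}$, and the claim follows from $r\le t^\beta$ and $\eta\le t$. Since
\[
 t^{\beta-1/2}\sqrt\eta=\max\big\{r^{\frac{2\alpha-2}{2\alpha-1}}\sqrt\eta,\ \eta^{\alpha-1/2}\big\},
\]
the proof is complete. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
The letters $c,C$ denote positive universal constants that may change from line to line. A class that attains two gaps attains their average, so the terms of each bound can be treated separately.

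\emph{Step 1: reduction to one predictor.} Let $N=\lfloor e^K\rfloor$, $\mc X=[0,1]^N$, $\mc Y=[0,1]$ and $\ell(\wt y,y)=\wt y$. Equip $\mc Z$ with the maximum metric, so that $\|\rho\|=1$. All real coordinates of an example are independent, and the labels are uniform. Each input coordinate is uniform on $[\frac23,1]$ with probability $p$ and uniform on $[0,\frac13]$ otherwise. Thus $\mu$ is an absolutely continuous product measure. We take it as the reference measure, so the KR rearrangement is the identity and $D=I$.

The $3$-Lipschitz map $\chi(u)=\min\{1,(3u-1)_+\}$ turns each of the $N$ input channels into $d$ independent Bernoulli$(p)$ \emph{bits}. We will specify a rule that computes $d$ site losses from $d$ bits. The class $\mc H$ has $N$ elements, each of which applies this rule to its own channel, and $\pi$ is uniform. Point masses have relative entropy $\log N\le K$.

Suppose that one predictor has risk at least $r+\Delta$, and empirical risk at most $r$ with probability at least $e^{1-K}$. The channels are independent, so some predictor has empirical risk at most $r$ with probability at least $1-\exp(-Ne^{1-K})\ge1-e^{-e/2}>\frac12$. The gap $\Delta$ is then attained.

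\emph{Step 2: two ways to attain a gap.} In each rule below, the empirical risk has the form $a+b\bar U$. Here $\bar U$ is the mean of $n$ independent copies of a variable $U\in[0,1]$, $b>0$, and we are free to choose the offset $a\in[0,r]$. The site losses will lie in $[a,a+\frac13]\subseteq[0,1]$. Let $v=\Var U$. We claim:
\begin{enumerate}[(i)]
\item If $\PP(U=0)^n\ge e^{1-K}$, the gap $b\,\EE U$ is attained.
\item If $nv\ge K$ and $b\,\EE U\le r$, the gap $\frac b{40}\sqrt{Kv/n}$ is attained.
\end{enumerate}
For (i), take $a=r$. For (ii), let $k=\lfloor K/6\rfloor\ge K/12$ and split the $n$ variables into $k$ groups of size at least $n/(2k)$. The centered sum $W$ of a group has variance $s^2\ge nv/(2k)\ge1$, and $\EE W^4\le s^2+3s^4\le4s^4$. H\"older's inequality gives $\EE|W|\ge s^3/(\EE W^4)^{1/2}\ge s/2$, hence $\EE W_-\ge s/4$. By the Paley--Zygmund inequality,
\[
 \PP(W\le-s/8)\ge\frac14\cdot\frac{(s/4)^2}{s^2}=\frac1{64}.
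\]
With probability at least $64^{-k}\ge e^{-5K/6}\ge e^{1-K}$, this happens in all groups, and then
\[
 \EE U-\bar U\ge\frac{k}{8n}\sqrt{\frac{nv}{2k}}\ge\frac1{40}\sqrt{\frac{Kv}{n}}=:\Delta_0 .
\]
In particular $\Delta_0\le\EE U$. The offset $a=r-b(\EE U-\Delta_0)$ therefore lies in $[0,r]$ and proves (ii).

\emph{Step 3: single bits.} Suppose that $U$ is one bit and $n\ge K$. We claim that a suitable $p$ attains the gap
\begin{equation}\label{eq:bits}
 c\,\Big(\frac{bK}{n}+\sqrt{b\min\{b,r\}\frac Kn}\Big).
\end{equation}
For $p=K/(4n)$ we have $(1-p)^n\ge e^{-2pn}\ge e^{1-K}$, so (i) gives the first term. For the second, take $p=\min\{b,r\}/(2b)\le\frac12$. Then $bp\le r$ and $v\ge p/2$. If $np\ge2K$, then (ii) gives the second term. If $np<2K$, the second term is at most twice the first.

\emph{Step 4: parts (a) and (b).} For (a) with $\eps\le1$, let every site loss be $a+\frac\sigma3U$, where $U$ is the bit at site $1$. Then $\wt\delta=(d\sigma,0,\dots,0)$ is a Lipschitz vector of the summed loss. The claim follows from \eqref{eq:bits} with $n=m$ and $b=\sigma/3$.

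For (a) with $\eps>1$, put $n_0=\lfloor\eps\rfloor\le d$, $p=\frac12$ and $b=\sigma\sqrt{n_0}/3\le\frac13$. Let every site loss be $a$ plus $b$ times the mean of the first $n_0$ bits. We can take $\wt\delta_i=d\sigma/\sqrt{n_0}$ for $i\le n_0$ and $\wt\delta_i=0$ otherwise, so $\|\wt\delta\|_2/d=\sigma$. Here $n=mn_0\le K$ and $2^{-K}\ge e^{1-K}$. By (i), the gap $b/2\ge c\sigma\sqrt\eps$ is attained.

For (b), let the loss at site $j$ be $a$ plus one third of the bit at site $j$. Then $M=I$ has decay $(1,\alpha)$, and \eqref{eq:bits} applies with $n=md$ and $b=\frac13$.

\emph{Step 5: part (c).} Put $\beta=\alpha-\frac12$ and $p=\frac12$. For an integer $1\le w\le d$, form $n_0=\lfloor d/w\rfloor$ disjoint blocks of $w$ consecutive sites, and let $w'=\lceil w/2\rceil$. In each block, let $W$ be the centered sum of the first $w'$ bits and put
\[
 U=\min\{1,W_+/\sqrt{w'}\}.
\]
The last $w'$ sites of the block have loss $a+w^{-\beta}U/5$. All other sites have loss $a$. The Lipschitz constant of a site loss with respect to a site of its own block is at most $3w^{-\beta}/(5\sqrt{w'})\le w^{-\alpha}$, and it is zero with respect to other sites. Hence $M=A$ has decay $(1,\alpha)$. The parameters of Step~2 satisfy
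\[
 \frac{md}{2w}\le n=mn_0\le\frac{md}{w},\qquad
 \frac{w^{-\beta}}{20}\le b=\frac{n_0w'}{5d}\,w^{-\beta}\le\frac{w^{-\beta}}{5}.
\]
The variable $W$ is symmetric, $\EE W^2=w'/4$ and $\EE W^4\le3(\EE W^2)^2$. The Paley--Zygmund inequality gives $\PP(W^2\ge w'/16)\ge\frac3{16}$. Thus $\PP(U=0)\ge\frac12$ and $\PP(U\ge\frac14)\ge\frac3{32}$, which implies $\EE U\ge\frac3{128}$ and $v\ge v_0:=\frac3{1024}$.

First take $w=\lceil1/\eta\rceil\le2/\eta$. We have $w\le d$ because $K\ge m$. Since $n\le K$, (i) gives the gap $c\eta^\beta$.

Next, for $r>0$, take $w=\lceil r^{-1/\beta}\rceil\le2r^{-1/\beta}$. If $w\eta\le v_0/2$, then $w\le d$, $nv\ge K$ and $b\,\EE U\le r$. By (ii), we attain a gap of at least
\[
 c\,w^{1/2-\beta}\sqrt\eta\ge c\,r^{1-1/(2\beta)}\sqrt\eta .
\]
If $w\eta>v_0/2$, then $r^{1/\beta}\le4\eta/v_0$. In this case $r^{1-1/(2\beta)}\sqrt\eta\le C\eta^\beta$, and the first choice of $w$ suffices. As $1-\frac1{2\beta}=\frac{2\alpha-2}{2\alpha-1}$, this proves (c).

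\emph{Step 6: moving the interaction into the data.} In Step~5, the loss at site $j$ depends only on the inputs $x_1,\dots,x_j$. Keep the inputs, take $\mc Y=[0,1]^N$, and let the label $y_j$ be the vector of the $N$ former losses at site $j$. Keep the maximum metric and use $\ell(\wt y,y)=\max_{l\in[N]}\min\{\wt y_l,y_l\}$. Let the $l$-th predictor output the $l$-th unit vector at every site. All losses are unchanged, and now $A=I$.

Coupling two conditional laws by using the same future inputs verifies (T), with $L_{ij}=w^{-\alpha}$ within a block and $L_{ij}=0$ otherwise. Each row and column of $M=D$ has a diagonal entry $1$ and at most $w-1$ further nonzero entries, equal to $w^{-\alpha}$. So $M$ again has decay $(1,\alpha)$. \qed

\section{Additional Lemmata}\label{app:lemmata}

\begin{lemma}[\textbf{One martingale step}]\label{lem:step}
Let $a,c,s\ge0$, let $W$ take values in $[a,a+c]$, and put $u=\sqrt{s^2+c^2}$. Then
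\[
 \Var W+\EE g_s(W)\le g_u(\EE W).
\]
\end{lemma}
\begin{proof}
We may assume $c>0$. Put $y=\EE W$. If $y\ge u/2$, the left side is at most $c^2/4+s^2/4=g_u(y)$.

Suppose $y<u/2$. The function
\[
 \Phi_s(x)=x^2+g_s(x)=sx+(x-s/2)_+^2
\]
is convex on $[0,\infty)$, and the claim is equivalent to $\EE\Phi_s(W)\le\Phi_u(y)$. Let $\varphi$ be the affine function that agrees with $\Phi_s$ at $a$ and $a+c$. By convexity, $\EE\Phi_s(W)\le\varphi(y)$. Put $a'=\min\{a+c,u/2\}$. Then $y\in[a,a']$, and $\Phi_u$ is affine on this interval. It therefore suffices to check $\varphi\le\Phi_u$ at $a$ and at $a'$.

At $a$ and at $a+c$, we have $\varphi=\Phi_s\le\Phi_u$. In the remaining case $a'=u/2<a+c$, let $W'$ take values in $\{a,a+c\}$ and have mean $u/2$. The case already treated gives $\varphi(u/2)=\EE\Phi_s(W')\le\Phi_u(u/2)$.
\end{proof}

The last two lemmata are standard in substance. Inequalities like Lemma~\ref{lem:drift} appear, for example, in \cite{TM}. We include proofs to fix the constants.

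\begin{lemma}\label{lem:log}
If $y,t\ge0$ and $y-\log(1+y)\le t$, then $y\le\sqrt{2t}+t$.
\end{lemma}
\begin{proof}
The function $y-\log(1+y)$ is strictly increasing on $[0,\infty)$. Its value at $\sqrt{2t}+t$ is at least $t$, because $1+\sqrt{2t}+t\le e^{\sqrt{2t}}$.
\end{proof}

\begin{lemma}[\textbf{Drift under a change of measure}]\label{lem:drift}
Let $p,q$ be probability measures with $k=\KL[q:p]<\infty$. Suppose that $W$ lies $p$-almost surely in an interval of length $c$, and let $v=\Var_qW$. Then
\[
 \EE_pW-\EE_qW\le\min\big\{c\sqrt{k/2},\ \sqrt{2vk}+ck\big\}.
\]
\end{lemma}
\begin{proof}
The first bound follows from Pinsker's inequality. For the second, assume $b=\EE_pW-\EE_qW>0$ and rescale to $c=1$. Put $V=W-\EE_qW$, so that $|V|\le1$, and let $u\in(0,1)$. The function
\[
 x\mapsto\frac{-\log(1-x)-x}{x^2}=\int_0^1\frac{s}{1-sx}\,ds
\]
is nondecreasing on $(-\infty,1)$. Hence $\log(1-uV)\ge-uV+V^2(u+\log(1-u))$. Applying \eqref{eq:DV} to $\log(1-uV)$ gives
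\[
 k\ge\EE_q\log(1-uV)-\log(1-ub)\ge v\big(u+\log(1-u)\big)+ub .
\]
If $v=0$, let $u\to1$ to obtain $b\le k$. Otherwise put $y=b/v$ and $u=y/(1+y)$. The inequality becomes $y-\log(1+y)\le k/v$, and Lemma~\ref{lem:log} gives $b\le\sqrt{2vk}+k$.
\end{proof}

\end{document}
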